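\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\raw}{\pi^{\mathrm{raw}}}
\newcommand{\inv}{\pi^{\mathrm{inv}}}
\newcommand{\avg}{\frac1N\sum_n}
\newcommand{\eps}{\varepsilon}

\title{Sharp thresholds for joint frequency estimation by Expectation Maximization and Bayesian inference under Local Differential Privacy}
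\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint frequencies collected under Local Differential Privacy can be reconstructed by matrix inversion, by Expectation Maximization (EM), or from a posterior distribution. We locate the number $N$ of reports at which the last two methods start to remove the noise, for every data distribution and every protocol with finitely many inputs and outputs. Let $P_x$ be the law of a report given the row $x$, and $P_\pi$ the average law of the reports. The critical size is the typical value of $\max_xP_x(y)/P_\pi(y)$ for EM, and of $\sum_xP_x(y)/P_\pi(y)$ for the flat prior on histograms, up to a factor logarithmic in the number of possible rows.

Under generalized randomized response on $d\to\infty$ features, with a fixed budget per feature, EM below its threshold returns the perturbed data, and the posterior mean below its threshold perturbs them a second time. Above their thresholds both recover all marginals of fixed order.

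We also prove that non-negativity alone stably identifies data with few distinct rows under per-feature pure protocols. For randomized response on $d$ bits at a fixed budget $\eps$ each, and $e^{o(d)}$ distinct rows, the threshold for EM to recover the whole joint distribution is $\ln N\sim d\eps/(1+e^\eps)$. This is exponentially fewer reports than inversion needs, and early stopping from the uniform start cannot lower it. If instead a total budget $\eps\le1$ is split over the bits, EM needs at most $(2d/\eps)^{O(1+\log s)}$ reports for $s$ distinct rows and constant accuracy. For this protocol and $2\le s\le 2^d$, that is optimal up to the constant in the exponent.
\end{abstract}

\section{Introduction}

Local Differential Privacy (LDP)~\cite{KLNRS} lets a collector study a population while each user releases only a randomized report. When a row has many features, a convenient design is to perturb each feature separately~\cite{Fanti,Ren}. Reports then stay short, and the difficulty moves to the collector, who must reconstruct the joint frequencies.

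Carette~\cite{Carette} gave closed formulas for the mean and covariance of the linear reconstruction under pure protocols, and proposed the matching normal law as an approximate posterior for the true histogram. He left three questions open. How does this reconstruction compare with Expectation Maximization (EM), the method used in~\cite{Fanti,Ren}? What is the effect of the prior? What happens at the boundary of the histogram domain, where the normal law loses accuracy? With many features the boundary is the usual case, since almost every possible row is absent from the data.

In this paper we answer these questions for long rows, taking the flat prior on histograms as the prior. EM turns out to sort the reports by one number, the ratio $\max_xP_x(y)/P_\pi(y)$. When this ratio is well above $N$, EM explains the report by a row that is nearly the best decoding of that report taken alone. When the ratio is well below $N$ (by a factor logarithmic in the number of possible rows), EM treats the report as an ordinary noisy observation. If almost all reports are of the second kind, the fitted law of the reports is correct. The flat-prior posterior has a similar transition, with a sum in place of the maximum.

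To pass from the law of the reports to the full histogram, we prove a stability inequality at the boundary for per-feature pure protocols. Its constant is polynomial in the number of features and in the number of distinct rows of the truth, for a fixed protocol per feature, and the competing histogram is arbitrary. Hence EM exploits sparsity without being told about it.

\section{Background and notations}

Random rows and reports are written in boldface.

\begin{table}[h!]
\centering
\begin{tabular}{lll}
$\XX,\YY$; $L=\ln|\XX|$ & rows and reports & definition~\ref{def-ldp}\\
$P_x$, $P_\nu$ & law of a report given a row, or a law of rows & section~\ref{sec-prot}\\
$p,q$ & parameters of a pure protocol & definition~\ref{def-pure}\\
$\pi$, $\Delta(\nu)$ & true frequencies, error on the law of reports & section~\ref{sec-data}\\
$\ell_\infty,\ell_1$ & logarithms of the two critical ratios & equation~\eqref{eq-ell}\\
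$\nu_j$, $\hat\pi$ & EM iterates, likelihood maximizer & section~\ref{sec-methods}\\
$\tilde\pi$, $\bar\pi$ & posterior draw, posterior mean & section~\ref{sec-methods}\\
$\raw$, $\inv$ & frequencies of the reports, their inversion & section~\ref{sec-methods}
\end{tabular}
\caption{Notation}
\end{table}

\subsection{LDP and pure protocols}\label{sec-prot}

\begin{definition}\label{def-ldp}
A protocol is a family $(P_x)_{x\in\XX}$ of probability laws on $\YY$, where $\XX$ and $\YY$ are finite. It is $\eps$-LDP if $P_x(y)\le e^\eps P_{x'}(y)$ for all $x,x',y$.
\end{definition}

All protocols below are LDP for some finite budget. After deleting outputs that never occur, $P_x(y)>0$ throughout. We assume that there are at least three possible rows, so $L=\ln|\XX|\ge1$. For any $f:\XX\to\mathbb R$ we write $P_f=\sum_xf(x)P_x$.

\begin{definition}[\cite{Wang}]\label{def-pure}
A protocol is pure, with parameters $p<q$, if each value $a$ has a support indicator $\mathbb S_a(y)\in\{0,1\}$ whose mean is $q$ under input $a$ and $p$ under every other input.
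\end{definition}

Generalized randomized response (GRR) on $K$ values reports the true value with probability $q=e^\eps/(e^\eps+K-1)$ and each other value with probability $p=qe^{-\eps}$. For $K=2$ it is Warner's randomized response~\cite{Warner}. Unary encoding and local hashing are also pure.

A \emph{per-feature} protocol on $\XX=\XX_1\times\dots\times\XX_d$ perturbs the $d$ features independently. Its budget for a whole row is the sum of the budgets of the features. We write $|x-x'|$ for the Hamming distance.

\subsection{Data, marginals and critical ratios}\label{sec-data}

The rows $\x_1,\dots,\x_N$ are independent, and $\pi$ is the average of their laws. This covers independent samples from $\pi$, and also a fixed dataset with histogram $N\pi$, as in~\cite{Carette}. The rows are perturbed independently, giving reports $\y_n\sim P_{\x_n}$. We denote by $(\x,\y)$ the row and report of a uniformly chosen user. Thus $\x\sim\pi$ and $\y\sim P_\pi$. Put
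\begin{equation}\label{eq-ell}
W(y)=\max_{x\in\XX}P_x(y),\quad V(y)=\sum_{x\in\XX}P_x(y),\qquad
\ell_\infty=\ln\frac{W}{P_\pi},\quad \ell_1=\ln\frac{V}{P_\pi}.
\end{equation}
When $\pi$ has full support, $\ell_\infty$ is the pointwise maximal leakage of~\cite{PML}.

We measure the fit of a distribution $\nu$ by
\[
\Delta(\nu)=\sum_y\frac{(P_\nu(y)-P_\pi(y))^2}{P_\nu(y)+P_\pi(y)}\in[0,2].
\]
A \emph{co-occurrence of order $k$} is the frequency with which $k$ distinct features take prescribed values. If each feature uses a pure protocol with parameters $p,q$, this frequency is the mean of a product of $k$ factors $(\mathbb S_a-p)/(q-p)$. So every co-occurrence of order $k$ differs between $\nu$ and $\pi$ by at most
\begin{equation}\label{eq-marg}
(q-p)^{-k}\|P_\nu-P_\pi\|_1\le(q-p)^{-k}\sqrt{2\Delta(\nu)}.
\end{equation}

\subsection{Three reconstruction methods}\label{sec-methods}

\emph{Inversion.} Let $\raw$ be the empirical law of the reports. For randomized response on bits, $\inv$ is the signed vector with $P_{\inv}=\raw$. It is the estimator of~\cite{Carette}, divided by $N$ and written in the basis of rows.

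\emph{EM.} Write $\nu(x|y)=\nu(x)P_x(y)/P_\nu(y)$. Starting from the uniform law $\nu_0$ on $\XX$, EM iterates
\[
\nu_{j+1}=\nu_j^+,\qquad \nu^+=\avg\nu(\cdot\,|\y_n).
\]
No step decreases the log-likelihood $\Lambda(\nu)=\avg\ln P_\nu(\y_n)$. We let $\hat\pi$ be any maximizer of $\Lambda$ over all distributions on $\XX$, which is what EM computes when run to convergence.

\emph{Posterior.} The flat prior is uniform on the histograms of $N$ rows, and puts the rows in uniformly random order. We let $N\tilde\pi$ be a histogram drawn from the exact posterior given all reports, and $\bar\pi$ the posterior mean of $\tilde\pi$. The prior only defines the method: the data always follow section~\ref{sec-data}.

\subsection{Previous work}

EM for perturbed data goes back to~\cite{AA} and is also called the iterative Bayesian update. ElSalamouny and Palamidessi~\cite{EP} studied its convergence to a likelihood maximizer, and Pinz\'on et al.~\cite{Pinzon} studied that maximizer for a single GRR feature. Risk bounds for mixture likelihoods are known under entropy conditions~\cite{vdG}, under bounded density ratios~\cite{RPM}, and for Gaussian noise with constants depending on the dimension~\cite{SG}. We know of no earlier result that matches such bounds from below, for each data distribution, as the dimension grows.

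We use the optimality conditions of Lindsay~\cite{Lindsay} and the EM inequality of Csisz\'ar and Tusn\'ady~\cite{CT}. The proof of theorem~\ref{thm-em}(c) combines van de Geer's bounded transform of the likelihood ratio~\cite{vdG} with the Rademacher argument of~\cite{RPM} and a truncation.

That non-negativity can replace a sparsity constraint is known in compressed sensing~\cite{DT,SH}, and for exact marginals~\cite{Kahle}. Recovering a sparse distribution from flipped bits is the noisy population recovery problem~\cite{WY,LZ,DST}. In particular, De, Saks and Tang~\cite{DST} show that polynomially many reports suffice at a fixed budget per bit, using an estimator designed for a given support size. Their setting only requires telling two sparse distributions apart, whereas EM searches the whole simplex. Our induction on features, which gains when the support splits, is in the spirit of the halving argument of~\cite{WY}.

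\section{Thresholds for multi-dimensional histograms}

Sections~\ref{sec-em} and~\ref{sec-post} hold for every protocol, every $\pi$ and every $N$. Section~\ref{sec-grr} specializes them to GRR, and section~\ref{sec-boundary} treats data with few distinct rows.

\subsection{Expectation Maximization}\label{sec-em}

Let $\xh\sim\hat\pi(\cdot\,|\y)$ be the row that EM imputes to the randomly chosen user. Given the reports, its law is $\hat\pi$.

\begin{theorem}\label{thm-em}
Let $0<\xi\le1$.
\begin{enumerate}
\item[(a)] For every $\tau>0$,
\[
\Pr\big(\ell_\infty(\y)\ge\ln(N/\xi)\ \text{ and }\ P_{\xh}(\y)<\tau W(\y)\big)\le2\xi+\tau L.
\]
\item[(b)] For all fixed sets $E_x\subseteq\YY$ with $P_x(E_x)\le\gamma$ for every $x$,
\[
\Pr\big(\ell_\infty(\y)\le\ln(\xi N/L)\ \text{ and }\ \y\in E_{\xh}\big)\le\sqrt{2\gamma+\xi}.
\]
\item[(c)] $\E\,\Delta(\hat\pi)\le4\,\Pr\big(\ell_\infty(\y)>\ln(\xi N/L)\big)+20\sqrt\xi$.
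\end{enumerate}
For the iterate $\nu_j$, $j\ge1$, in place of $\hat\pi$, part (c) holds with the extra term $4\sqrt{L/j}$.
\end{theorem}

See appendix~\ref{app-em} for the proof. By (a), a report with a large ratio is attributed to a row that is nearly its best individual decoding. By (b), a report with a small ratio looks like a typical output of the row imputed to it.

\subsection{The flat-prior posterior}\label{sec-post}

The first EM iterate $\nu_1$ is the average of the posteriors obtained by examining each report alone, under a uniform prior. Below its threshold, the full posterior mean adds nothing to it.

\begin{theorem}\label{thm-post}
Let $0<\xi\le1$ and $b=\max_yW(y)/V(y)$. Then
\begin{enumerate}
\item[(a)] $\frac12\E\|\bar\pi-\nu_1\|_1\le\Pr\big(\ell_1(\y)<\ln(N/\xi)\big)+2\xi+bL$;
\item[(b)] $\E\,\Delta(\tilde\pi)\le8\,\Pr\big(\ell_1(\y)>\ln(\xi N/L)\big)+24\sqrt\xi$.
\end{enumerate}
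\end{theorem}

See appendix~\ref{app-post} for the proof. If each of $d$ features has at least two values and budget at most $\eps$, then $b\le(1+e^{-\eps})^{-d}$.

\subsection{Generalized randomized response}\label{sec-grr}

With GRR on each feature, $P_x(y)=q^de^{-\eps|x-y|}$. Hence $W=q^d$, $V=1$, and $\nu_1=P_{\raw}$ is the law obtained by perturbing the reports again.

\begin{theorem}\label{thm-grr}
Apply GRR with fixed $K\ge2$ and $\eps>0$ to each of $d\to\infty$ features. The data and $N$ may depend on $d$ in any way. All limits of random quantities are in probability.
\begin{enumerate}
\item[(a)] If $\ell_\infty(\y)-\ln N\to+\infty$, then $\|\hat\pi-\raw\|_1\to0$. If $\ell_1(\y)-\ln N\to+\infty$, then $\|\bar\pi-P_{\raw}\|_1\to0$.
\item[(b)] If $\ln(N/d)-\ell_\infty(\y)\to+\infty$, then for each fixed $k$ the largest error of $\hat\pi$ on a co-occurrence of order $k$ tends to $0$. The same holds for $\tilde\pi$ with $\ell_1$ in place of $\ell_\infty$.
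\item[(c)] If $\Pr(|\ell_\infty(\y)-\ln N|\le2\ln d)\to0$, then the fraction of reported values that EM changes is
\[
\E|\xh-\y|/d=(1-q)\,\Pr\big(\ell_\infty(\y)<\ln N\big)+o(1).
\]
\end{enumerate}
\end{theorem}

See appendix~\ref{app-grr} for the proof. As an example, let the rows be independent copies of the first $d$ symbols of a stationary ergodic process. The perturbed process is again stationary and ergodic. Let $h$ be its entropy rate. The Shannon--McMillan theorem gives $-\ln P_\pi(\y)/d\to h$ in probability, so the thresholds are
\begin{equation}\label{eq-ergodic}
\ln N\sim d\,(h+\ln q)\quad\text{for EM},\qquad \ln N\sim d\,h\quad\text{for the posterior}.
\end{equation}
If the features are independent, with a common non-uniform law, then $\ell_\infty(\y)$ is a sum of $d$ independent terms of variance $v^2>0$. At $\ln N=d(h+\ln q)+(z+o(1))v\sqrt d$, the fraction in (c) tends to $(1-q)\Phi(z)$, where $\Phi$ is the standard normal distribution function.

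\subsection{Histograms on the boundary}\label{sec-boundary}

The bound~\eqref{eq-marg} deteriorates exponentially with the order $k$. When the truth has few distinct rows, non-negativity removes this loss.

\begin{theorem}\label{thm-pos}
Let feature $i$ use a pure protocol with parameters $p_i<q_i$. Put
\[
\sigma=\max_i\frac1{2(q_i-p_i)},\qquad c=\lceil\log_2(2\sigma+2)\rceil,\qquad D=\sum_i|\XX_i|.
\]
If $\pi$ is supported on at most $s$ rows, then every distribution $\nu$ on $\XX$ satisfies
\[
\|\nu-\pi\|_1^2\le\Gamma\,\Delta(\nu),\qquad \Gamma=2\big(1+2(1+\sigma)D\big)^2s^{2c}.
\]
\end{theorem}

See appendix~\ref{app-pos} for the proof. We apply it in two regimes.

\subsubsection{Fixed budget per feature}

Fix one pure $\eps$-LDP protocol $(R_a)$ on $K\ge2$ values. For $\mathbf u\sim R_a$, put
\[
\lambda_\infty=\E\ln\frac{\max_{a'}R_{a'}(\mathbf u)}{R_a(\mathbf u)},\qquad
\lambda_1=\E\ln\frac{\sum_{a'}R_{a'}(\mathbf u)}{R_a(\mathbf u)}.
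\]
We assume that these numbers do not depend on $a$. By symmetry this holds for GRR, for unary encoding, and for local hashing with a uniformly random hash function. For GRR, $\lambda_\infty=\eps(1-q)$ and $\lambda_1=\lambda_\infty-\ln q$.

\begin{theorem}\label{thm-sparse}
Apply this protocol to each of $d\to\infty$ features. Suppose that the support $\Sp$ of $\pi$ has size $s=e^{o(d)}$.
\begin{enumerate}
\item[(a)] If $\liminf(\ln N)/d>\lambda_\infty$, then $\E\|\hat\pi-\pi\|_1\to0$. The same holds for $\nu_j$ when $j\ge(sd)^C$, where $C$ depends only on the protocol $(R_a)$.
\item[(b)] If $\limsup(\ln N)/d<\lambda_\infty$, then $\hat\pi(\Sp)\to0$ and $\sup_{j\ge0}\nu_j(\Sp)\to0$ in probability.
\item[(c)] If $\liminf(\ln N)/d>\lambda_1$, then $\E\|\tilde\pi-\pi\|_1\to0$. If $\limsup(\ln N)/d<\lambda_1$, then $\E\,\tilde\pi(\Sp)\to0$.
\end{enumerate}
\end{theorem}

See appendix~\ref{app-sparse} for the proof. Part (b) covers every stopping rule, including one that knows the truth.

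\subsubsection{Fixed budget per row}

\begin{theorem}\label{thm-total}
In the setting of theorem~\ref{thm-pos}, suppose that the protocol for a whole row is $\eps$-LDP. Then
\[
\E\|\hat\pi-\pi\|_1^2\le20\,\Gamma\sqrt{e^\eps L/N}.
\]
In particular, take randomized response on $d$ bits with budget $\eps/d$ each, where $\eps\le1$. Then $N\ge(2d/\eps)^{C(1+\ln s)}\alpha^{-4}$ gives $\E\|\hat\pi-\pi\|_1\le\alpha$, for an absolute constant $C$.

Conversely, for this protocol and $2\le s\le2^d$, suppose an estimator has $\ell^1$ error below $1$ with probability at least $2/3$ whenever the rows are sampled independently from a law on at most $s$ rows. Then $N\ge\frac19(2d/\eps)^{2\lfloor\log_2s\rfloor}$.
\end{theorem}

See appendix~\ref{app-total} for the proof.

\section{Comparison and discussion}

\subsection{The full histogram}

\begin{proposition}\label{prop-inv}
For randomized response on $d$ bits with common parameters $p=1-q$, and any data,
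\[
\E\|\inv-\pi\|_1^2\ge\big((q-p)^{-2d}-1\big)/N.
\]
If the budget per bit is fixed and $\limsup(\ln N)/d<\lambda_1$, then $\|\inv-\pi\|_1\ge2-o(1)$.
\end{proposition}

See appendix~\ref{app-total} for the proof. Table~\ref{tab-rates} collects the consequences. The base for EM is the smallest of the three at every budget, and it never exceeds $1.33$.

\begin{table}[h!]
\centering
\begin{tabular}{lll}
Method & Base $B$ & Value at $\eps=1$\\\hline
EM & $e^{\eps p}$ & $1.31$\\
Flat-prior posterior & $e^{\eps p}/q$ & $1.79$\\
Inversion & at least $\max\{e^{\eps p}/q,\ (q-p)^{-2}\}$ & at least $4.68$
\end{tabular}
\caption{\label{tab-rates}Number of reports $B^{d+o(d)}$ needed to recover in $\ell^1$ (in mean square) a histogram with $e^{o(d)}$ distinct rows, for $d$ bits at budget $\eps$ each. Here $p=1/(1+e^\eps)$.}
\end{table}

The contrast is larger when the total budget $\eps\le1$ and $s$ are fixed. EM then needs polynomially many reports in $d$, while inversion needs at least a constant times $(2d/\eps)^{2d}$. The flat-prior posterior fails whenever $N=o(2^d)$. This follows from theorem~\ref{thm-post}(a), since $\ell_1\ge L-\eps$ and $\nu_1(x)\le b\le e^\eps2^{-d}$.

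\subsection{Low-order marginals}

For marginals of fixed order, at a fixed budget per feature, the ranking changes. By Hoeffding's inequality, inversion estimates all of them once $N/\ln d\to\infty$. Now consider a value of true frequency $\theta$ under GRR, with $N\to\infty$ below the thresholds~\eqref{eq-ergodic}. EM returns $p+(q-p)\theta$ in the limit, and the posterior mean returns $p+(q-p)(p+(q-p)\theta)$. Both are wrong unless $\theta=1/K$. The normal law of~\cite{Carette} concentrates at $\theta$. In this range it is therefore a better estimate than the exact flat-prior posterior, and is not an approximation of it.

\section{Conclusion}

Two ratios, $\max_xP_x/P_\pi$ and $\sum_xP_x/P_\pi$, determine when EM and the flat-prior posterior begin to remove the noise. For per-feature pure protocols and $e^{o(d)}$ distinct rows, under the assumptions of theorem~\ref{thm-sparse}, they also give the exact exponents for recovering the whole histogram.

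Our results count reports and iterations. They do not reduce the cost of one EM iteration on the full table. We have not analysed inversion followed by projection, and we do not claim that the power $\alpha^{-4}$ is optimal. The exact threshold for recovering a full histogram with exponentially many distinct rows remains open.

\appendix

\section{Preliminary estimates}

\subsection{The likelihood}

Differentiating $\Lambda$ at $\hat\pi$ towards a point mass gives
\begin{equation}\label{eq-kkt}
\avg\frac{P_x(\y_n)}{P_{\hat\pi}(\y_n)}\le1\qquad(x\in\XX).
\end{equation}
The left side has mean $1$ under $\hat\pi$, so equality holds on the support of $\hat\pi$. It follows that, for every $n$ and every distribution $\nu$,
\begin{equation}\label{eq-kkt2}
\hat\pi^+=\hat\pi,\qquad P_{\hat\pi}(\y_n)\ge\frac{W(\y_n)}N,\qquad \avg\frac{P_\nu(\y_n)}{P_{\hat\pi}(\y_n)}\le1.
\end{equation}

\begin{lemma}\label{lem-gap}
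Put $\gap(\nu)=\Lambda(\hat\pi)-\Lambda(\nu)$ and $r_n=P_\nu(\y_n)/P_{\hat\pi}(\y_n)$. Then $\avg(\sqrt{r_n}-1)^2\le\gap(\nu)$. For $v>1$, the fraction of indices with $r_n<e^{-v}$ is at most $\gap(\nu)/(v-1)$. Moreover $\gap(\nu_j)\le L/j$ for $j\ge1$.
\end{lemma}

\begin{proof}
By~\eqref{eq-kkt2}, $\avg(r_n-1-\ln r_n)\le\gap(\nu)$. Each term is at least $(\sqrt{r_n}-1)^2$, and is at least $v-1$ when $r_n<e^{-v}$.

For $x$ in the support of $\hat\pi$, the numbers $w_{xn}=P_x(\y_n)/(NP_{\hat\pi}(\y_n))$ sum to $1$ over $n$. By Jensen's inequality,
\[
\mathrm{KL}(\hat\pi\|\nu_j)-\mathrm{KL}(\hat\pi\|\nu_{j+1})
=\sum_x\hat\pi(x)\ln\sum_nw_{xn}\frac{P_{\hat\pi}(\y_n)}{P_{\nu_j}(\y_n)}\ge\gap(\nu_j).
\]
So the gaps sum to at most $\mathrm{KL}(\hat\pi\|\nu_0)\le L$. They are non-increasing in $j$, which gives the last claim.
\end{proof}

\subsection{Uniform bounds over the rows}

\begin{lemma}\label{lem-max}
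Let $\phi_x:\YY\to[0,\beta]$ be fixed functions with $N\sum_yP_\pi(y)\phi_x(y)\le a$ for every $x\in\XX$. Then $\E\max_x\sum_n\phi_x(\y_n)\le2a+\beta L$.
\end{lemma}

\begin{proof}
We have $e^u\le1+2u$ on $[0,1]$. The reports are independent and their laws sum to $NP_\pi$, so $\E\exp(\sum_n\phi_x(\y_n)/\beta)\le e^{2a/\beta}$. Sum over $x$, take logarithms and apply Jensen's inequality.
\end{proof}

Let $\psi(u)=u/(1+u)$. On $[0,\infty)$ it is $1$-Lipschitz, takes values in $[0,1)$ and vanishes at $0$.

\begin{lemma}\label{lem-Z}
There is a random variable $\mathbf Z$ such that, simultaneously for all distributions $\nu$,
\begin{equation}\label{eq-Z}
\frac{\Delta(\nu)}4\le\mathbf Z+\frac12-\avg\psi\Big(\frac{P_\nu}{P_\pi}(\y_n)\Big),
\end{equation}
and $\E\mathbf Z\le\Pr(\ell_\infty(\y)>\ln(\xi N/L))+5\sqrt\xi$ for every $0<\xi\le1$.
\end{lemma}

\begin{proof}
We have
\[
\sum_yP_\pi\,\psi(P_\nu/P_\pi)=\sum_y\frac{P_\pi P_\nu}{P_\pi+P_\nu}=\frac12-\frac{\Delta(\nu)}4.
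\]
So~\eqref{eq-Z} holds with $\mathbf Z$ the supremum over $\nu$ of the empirical average of $\psi(P_\nu/P_\pi)$ minus its expectation.

Let $A=\{W\le\xi NP_\pi/L\}$. The reports outside $A$ contribute at most $\Pr(\y\notin A)$ to $\E\mathbf Z$. For the rest, put $\phi_x=\one_AP_x/(NP_\pi)\le\xi/L$ and let $\zeta_n$ be independent uniform signs. We use symmetrization, and then the contraction principle~\cite[Section 4.2]{LT}, which says that applying a $1$-Lipschitz function to each coordinate does not increase $\E\sup_{u\in T}\sum_n\zeta_nu_n$. Since a linear function of $\nu$ is maximal at a point mass, the contribution of $A$ is at most
\[
2\,\E\max_x\sum_n\zeta_n\phi_x(\y_n)
\le2\,\E\Big(2L\max_x\sum_n\phi_x(\y_n)^2\Big)^{1/2}
\le2\Big(2\xi\,\E\max_x\sum_n\phi_x(\y_n)\Big)^{1/2}.
\]
The first inequality is the sub-Gaussian maximal inequality, given the reports. Lemma~\ref{lem-max} with $a=1$ bounds the last expectation by $3$, and $2\sqrt6\le5$.
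\end{proof}

\section{Proofs of the general thresholds}

\subsection{Proof of theorem~\ref{thm-em}}\label{app-em}

\begin{proof}
(a) Put
\[
\phi_x=\frac{P_x}W\,\one\{P_x<\tau W,\ NP_\pi\le\xi W\}.
\]
By~\eqref{eq-kkt2},
\begin{equation}\label{eq-couple}
\frac1N\hat\pi(x|\y_n)\le\hat\pi(x)\frac{P_x(\y_n)}{W(\y_n)}.
\end{equation}
Given the reports, the event in (a) thus has probability at most $\sum_x\hat\pi(x)\sum_n\phi_x(\y_n)\le\max_x\sum_n\phi_x(\y_n)$. We have $\phi_x\le\tau$ and $NP_\pi\phi_x\le\xi P_x$, so lemma~\ref{lem-max} applies with $a=\xi$ and $\beta=\tau$.

(b) Let $A=\{W\le\xi NP_\pi/L\}$, and put
\[
b_n=\sum_x\hat\pi(x|\y_n)\one_{A\cap E_x}(\y_n)\in[0,1],\qquad \phi_x=\one_{A\cap E_x}\frac{P_x}{NP_\pi}.
\]
Given the reports, the event has probability $\avg b_n$. Using $b_n\le\sqrt{b_n}$, the Cauchy--Schwarz inequality and~\eqref{eq-kkt2},
\[
\Big(\avg b_n\Big)^2\le\Big(\avg\frac{P_\pi}{P_{\hat\pi}}(\y_n)\Big)\Big(\avg b_n\frac{P_{\hat\pi}}{P_\pi}(\y_n)\Big)\le\max_x\sum_n\phi_x(\y_n).
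\]
Apply lemma~\ref{lem-max} with $a=\gamma$ and $\beta=\xi/L$, then Jensen's inequality.

(c) The function $w\mapsto\psi(1/w)=1/(1+w)$ is convex and decreasing. Hence~\eqref{eq-kkt2} with $\nu=\pi$ gives $\avg\psi(P_{\hat\pi}(\y_n)/P_\pi(\y_n))\ge1/2$. For $u,r>0$,
\[
|\psi(ru)-\psi(u)|=\frac{|r-1|}{1/u+1+r+ru}\le\frac{|r-1|}{(1+\sqrt r)^2}\le|\sqrt r-1|.
\]
By lemma~\ref{lem-gap}, the average in~\eqref{eq-Z} is therefore at least $1/2-\sqrt{\gap(\nu)}$ for every $\nu$. So $\Delta(\nu)\le4\mathbf Z+4\sqrt{\gap(\nu)}$. Lemmas~\ref{lem-Z} and~\ref{lem-gap} now give (c) and its version for $\nu_j$.
\end{proof}

\subsection{Proof of theorem~\ref{thm-post}}\label{app-post}

\begin{proof}
Let $(\z_1,\dots,\z_N)$ be a dataset drawn from the posterior. Let $t=N\tilde\pi$ be its histogram, and $t_{-n}$ the histogram without row $n$. The prior probability of a sequence of rows is proportional to $\prod_xt(x)!$. Given the reports and the other rows, $\z_n$ therefore takes the value $x$ with probability
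\begin{equation}\label{eq-gibbs}
\frac{(1+t_{-n}(x))P_x(\y_n)}{S_n},\qquad S_n=V(\y_n)+\sum_{m\ne n}P_{\z_m}(\y_n).
\end{equation}
Write $\E'$ for expectation given the reports.

(a) The law~\eqref{eq-gibbs} is a mixture that gives weight $V(\y_n)/S_n$ to $\nu_0(\cdot\,|\y_n)$. Let $B=\{NP_\pi\le\xi V\}$ and $\phi_x=\one_BP_x/V$. Then
\begin{align*}
\tfrac12\|\bar\pi-\nu_1\|_1&\le\avg\E'\Big(1-\frac{V(\y_n)}{S_n}\Big)
\le\avg\one\{\y_n\notin B\}+\frac1N\E'\sum_m\sum_n\phi_{\z_m}(\y_n)\\
&\le\avg\one\{\y_n\notin B\}+\max_x\sum_n\phi_x(\y_n).
\end{align*}
Apply lemma~\ref{lem-max} with $a=\xi$ and $\beta=b$.

(b) When $\z_n=x$ we have $t(x)=1+t_{-n}(x)$. So~\eqref{eq-gibbs} yields an analogue of~\eqref{eq-kkt}:
\[
\E'\sum_n\frac{P_x(\y_n)}{S_n}=\E'\sum_n\frac{\one\{\z_n=x\}}{1+t_{-n}(x)}=\E'\,\one\{t(x)\ge1\}\le1.
\]
Put $u_n=P_{\tilde\pi}(\y_n)/P_\pi(\y_n)$ and $v_n=V(\y_n)/(NP_\pi(\y_n))$. Average the last display over $x\sim\pi$ and use $S_n\le V(\y_n)+NP_{\tilde\pi}(\y_n)$. This gives $\E'\avg1/(u_n+v_n)\le1$. By convexity of $w\mapsto1/(1+w)$, we get $\E'\avg\psi(u_n+v_n)\ge1/2$.

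Since $\psi(u+v)\le\psi(u)+\min(1,v)$, inequality~\eqref{eq-Z} gives
\[
\E\,\Delta(\tilde\pi)\le4\,\E\mathbf Z+4\,\E\min\big(1,e^{\ell_1(\y)}/N\big).
\]
Let $\delta=\Pr(\ell_1(\y)>\ln(\xi N/L))$. As $\ell_\infty\le\ell_1$, we have $\E\mathbf Z\le\delta+5\sqrt\xi$. The last expectation is at most $\delta+\xi/L\le\delta+\sqrt\xi$.
\end{proof}

\subsection{Proof of theorem~\ref{thm-grr}}\label{app-grr}

\begin{proof}
Here $L=d\ln K$. Put $r=(2\ln d)/\eps$, so that $P_x(y)\ge d^{-2}W(y)$ means $|x-y|\le r$.

(a) The claim for $\bar\pi$ is theorem~\ref{thm-post}(a), with $b=q^d$ and $\xi\to0$ slowly enough.

For $\hat\pi$, theorem~\ref{thm-em}(a) with $\tau=d^{-2}$ and $\xi\to0$ slowly enough gives $\Pr(|\xh-\y|\le r)\to1$. Call a user \emph{isolated} if no other user's report lies within distance $2r$ of theirs. We have $P_\pi(y')\le e^{\eps|y-y'|}P_\pi(y)$. If $\ell_\infty(y)\ge\ln N$, then $NP_\pi(y)\le q^d$, and a user with report $y$ fails to be isolated with probability at most
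\[
N\sum_{|y'-y|\le2r}P_\pi(y')\le q^d(dKe^\eps)^{2r}\to0.
\]

Condition on the reports. Let $\kappa(n,x)=\hat\pi(x|\y_n)/N$ be the joint law of the chosen user and $\xh$. Its second marginal is $\hat\pi$. Call $(n,x)$ \emph{close} if $n$ is isolated and $|x-\y_n|\le r$. We have shown that $\kappa(\text{close})\to1$ in probability.

Each row $x$ lies in at most one close pair. Let $\mathcal R$ be the set of reports of isolated users. By~\eqref{eq-couple}, $\kappa(n,x)\le\hat\pi(x)e^{-\eps|x-\y_n|}$, so
\[
\kappa(\text{close})\le\hat\pi(\mathcal R)+e^{-\eps}\big(1-\hat\pi(\mathcal R)\big).
\]
Hence $\hat\pi(\mathcal R)\to1$. A close pair with $x\in\mathcal R$ has $x=\y_n$, so $\Pr(\xh=\y)\to1$. Given the reports, $\xh$ and $\y$ have laws $\hat\pi$ and $\raw$. This proves the claim.

(b) Let $\xi\to0$ slowly enough in theorems~\ref{thm-em}(c) and~\ref{thm-post}(b), and use~\eqref{eq-marg}.

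(c) Take $\xi=\tau=d^{-2}$ in theorem~\ref{thm-em}(a). Outside an event of probability $o(1)$, $\ell_\infty(\y)>\ln N+2\ln d$ implies $|\xh-\y|\le r$.

In theorem~\ref{thm-em}(b) take $\xi=L/d^2$, and let $E_x$ be the set of $y$ for which $|x-y|$ differs from $(1-q)d$ by more than $d^{2/3}$. Hoeffding's inequality gives $\gamma\to0$. So outside an event of probability $o(1)$, $\ell_\infty(\y)<\ln N-2\ln d$ implies $|\xh-\y|=(1-q)d+O(d^{2/3})$. The result follows because $|\xh-\y|\le d$.
\end{proof}

\section{Proofs for histograms on the boundary}

\subsection{Proof of theorem~\ref{thm-pos}}\label{app-pos}

Recall that $c$ is an integer with $2^c\ge2\sigma+2$.

\begin{lemma}\label{lem-two}
Let $\delta_i\ge0$ sum to $1$. Let $A_i,G,H\ge0$ and $T=\sum_iA_i$. Suppose that $A_i\le\delta_i^c(G+\sigma H)$ and $2A_i-T\le G$ for every $i$. Then $T\le\sqrt{G^2+H^2}$.
\end{lemma}

\begin{proof}
Put $U=G+\sigma H$. We are done whenever $T\le2^{1-c}U$, because $2^{1-c}U\le U/(1+\sigma)\le\max(G,H)$. This covers the case where all $\delta_i\le1/2$.

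Otherwise some $\delta=\delta_i$ exceeds $1/2$. Put $A=A_i$ and $A'=T-A$. Then $A\le\delta^cU$ and $A'\le(1-\delta)^cU$. If $A\le A'$, then again $T\le2^{1-c}U$. So we may assume $0<A-A'\le G$.

Let $w=(\delta(1-\delta))^{c/2}$. If $2wU\le H$, then
\[
T^2=(A-A')^2+4AA'\le G^2+4w^2U^2\le G^2+H^2.
\]
Suppose finally that $2wU>H$. Expand $(\delta+(1-\delta))^c$ and apply the arithmetic-geometric mean inequality to the terms of index $k$ and $c-k$. This gives $1\ge\delta^c+(1-\delta)^c+(2^c-2)w$. Therefore
\[
G=U-\sigma H>(1-2\sigma w)U\ge\big(\delta^c+(1-\delta)^c\big)U\ge T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm-pos}]
For a distribution $m$ on $\XX$ and $f:\XX\to\mathbb R$, put $Q_m(f)=\sum_yP_f(y)^2/P_m(y)$. Let $u_d=1+2(1+\sigma)\sum_{i\le d}|\XX_i|$. We prove by induction on $d$ that, for every $m$ and every $f$ that is negative on at most $s\ge1$ rows,
\begin{equation}\label{eq-ind}
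\|f\|_1\le u_d\,s^c\sqrt{Q_m(f)}.
\end{equation}
The theorem is the case $f=\nu-\pi$ and $m=(\nu+\pi)/2$, for which $Q_m(f)=2\Delta(\nu)$.

If $f\ge0$ or $d=0$, then $\|f\|_1=|\sum_yP_f(y)|\le\sqrt{Q_m(f)}$ by the Cauchy--Schwarz inequality. So let $d\ge1$, and let $s\ge1$ be the exact number of negative entries.

\emph{Conditioning on the first $d-1$ reported features.} Write $y=(y',y_d)$, and mark objects on the first $d-1$ features with a prime. Let $m'$ be the marginal of $m$, and $(R_a)$ the protocol of the last feature. Put
\[
f_a=f(\cdot,a),\qquad g_a=P'_{f_a}/P'_{m'},\qquad g=\sum_ag_a.
\]
We take norms in $L^2(P'_{m'})$, so that $\|g_a\|^2=Q_{m'}(f_a)$.

Draw a row from $m$ and perturb it. Let $\theta_a(y')\in[0,1]$ be the conditional probability, given $y'$, that the last feature equals $a$. Given $y'$, the last output has law $\rho=\sum_a\theta_aR_a$, and
\[
F:=\frac{P_f(y)}{P_m(y)}=\sum_ag_a(y')\frac{R_a(y_d)}{\rho(y_d)}.
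\]
Let $e_a=(\mathbb S_a(y_d)-p_d)/(q_d-p_d)$. Given $y'$, the means of $F$, $e_a$ and $Fe_a$ are $g$, $\theta_a$ and $g_a$, and the variance of $e_a$ is at most $\sigma^2$. Hence $(g_a-\theta_ag)^2\le\sigma^2\operatorname{Var}(F|y')$. With $G=\|g\|$ and $H^2=\E\operatorname{Var}(F|y')$, we obtain
\begin{equation}\label{eq-split}
Q_m(f)=G^2+H^2,\qquad \|g_a\|\le G+\sigma H\le(1+\sigma)\sqrt{Q_m(f)}.
\end{equation}

\emph{Non-negative slices.} Let $M$ be the sum of $\|f_a\|_1$ over the values $a$ with $f_a\ge0$. Each such slice has $\|f_a\|_1\le\|g_a\|$, so
\begin{equation}\label{eq-clean}
M\le|\XX_d|(1+\sigma)\sqrt{Q_m(f)}.
\end{equation}

\emph{The other slices.} Each remaining slice has $s_a\ge1$ negative entries, and the numbers $\delta_a=s_a/s$ sum to $1$. Put $\omega=u_{d-1}s^c$ and $A_a=\|f_a\|_1/\omega$, and let $T$ be the sum of these $A_a$. The induction hypothesis and~\eqref{eq-split} give $A_a\le\delta_a^c(G+\sigma H)$.

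The sum of all slices is negative on at most $s$ points, so by induction its $\ell^1$ norm is at most $\omega G$. The triangle inequality then gives $2A_a-T\le G+M/\omega$. Lemma~\ref{lem-two}, with $G+M/\omega$ in place of $G$, yields $T\le\sqrt{Q_m(f)}+M/\omega$. Thus
\[
\|f\|_1=\omega T+M\le u_{d-1}s^c\sqrt{Q_m(f)}+2M.
\]
Together with~\eqref{eq-clean}, this proves~\eqref{eq-ind}.
\end{proof}

\subsection{Proof of theorem~\ref{thm-sparse}}\label{app-sparse}

\begin{proof}
In each case, choose a constant $\gamma>0$ such that $(\ln N)/d$ is eventually at distance at least $4\gamma$ from the relevant threshold. Call a pair $(x,y)$ \emph{typical} if
\[
\Big|\ln\frac{W(y)}{P_x(y)}-\lambda_\infty d\Big|\le\gamma d,\quad
\Big|\ln\frac{V(y)}{P_x(y)}-\lambda_1d\Big|\le\gamma d,\quad
\pi(x)\ge e^{-\gamma d},\quad
\sum_{z\in\Sp}P_z(y)\le e^{\gamma d}P_x(y).
\]
The pair $(\x,\y)$ is typical with probability $1-e^{-\Omega(d)}$. Indeed, given $\x$, the two logarithms are sums of $d$ independent bounded terms, so Hoeffding's inequality applies. The third condition fails with probability at most $se^{-\gamma d}$. So does the fourth, by Markov's inequality.

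For a typical pair, $e^{-\gamma d}\le P_\pi(y)/P_x(y)\le e^{\gamma d}$. Hence $\ell_\infty(y)$ and $\ell_1(y)$ are within $2\gamma d$ of $\lambda_\infty d$ and $\lambda_1d$ respectively. We take $\xi=e^{-\gamma d}$ throughout.

\emph{Above the thresholds.} Theorems~\ref{thm-em}(c) and~\ref{thm-post}(b) give $\E\Delta(\hat\pi)\le e^{-\Omega(d)}$ and $\E\Delta(\tilde\pi)\le e^{-\Omega(d)}$ in the respective cases. In theorem~\ref{thm-pos}, $\Gamma=O(d^2s^{2c})=e^{o(d)}$. This proves (a) for $\hat\pi$, and the first half of (c). For $\nu_j$ there is an extra term $4\Gamma\sqrt{L/j}$, which tends to $0$ if $j\ge d^6s^{4c}$.

\emph{Early iterates.} The ratio $\nu^+(x)/\nu(x)=\avg P_x(\y_n)/P_\nu(\y_n)$ changes by a factor at most $e^\eps$ when one feature of $x$ changes. So $\nu_j(x')\ge e^{-\eps j|x-x'|}\nu_j(x)$. Summing over $x'$ gives
\begin{equation}\label{eq-early}
\nu_j(\Sp)\le s\,(1+e^{-\eps j})^{-d},
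\end{equation}
which tends to $0$ for each fixed $j$. Below $\lambda_1$, theorem~\ref{thm-post}(a) gives $\E\|\bar\pi-\nu_1\|_1\to0$. With~\eqref{eq-early} at $j=1$, this proves the second half of (c).

\emph{Late iterates.} Suppose $\ln N\le(\lambda_\infty-4\gamma)d$. If $(\x_n,\y_n)$ is typical, then by~\eqref{eq-kkt2},
\[
\max_{z\in\Sp}P_z(\y_n)\le e^{-(\lambda_\infty-2\gamma)d}W(\y_n)\le e^{-2\gamma d}P_{\hat\pi}(\y_n).
\]
If also $P_\nu(\y_n)\ge e^{-\gamma d}P_{\hat\pi}(\y_n)$, it follows that $\nu(\Sp|\y_n)\le e^{-\gamma d}$. Let $\eta$ be the fraction of users whose pair is not typical, so that $\E\eta\to0$. Lemma~\ref{lem-gap} with $v=\gamma d$ gives, for all $\nu$ simultaneously,
\[
\nu^+(\Sp)\le\eta+e^{-\gamma d}+\frac{\gap(\nu)}{\gamma d-1}.
\]
Taking $\nu=\hat\pi$ shows that $\hat\pi(\Sp)\to0$ in probability. Since $\gap(\nu_j)\le(d\ln K)/j$, we also get $\sup_{j>J}\nu_j(\Sp)\le\eta+e^{-\gamma d}+O(1/J)$ for every fixed $J\ge1$. Use~\eqref{eq-early} for $j\le J$, then let $d\to\infty$ and finally $J\to\infty$. This proves (b).
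\end{proof}

\subsection{Proofs of theorem~\ref{thm-total} and proposition~\ref{prop-inv}}\label{app-total}

For randomized response on bits, write $\mu=q-p$.

\begin{proof}[Proof of theorem~\ref{thm-total}]
An $\eps$-LDP protocol has $\ell_\infty\le\eps$. Theorem~\ref{thm-em}(c) with $\xi=e^\eps L/N$ gives $\E\Delta(\hat\pi)\le20\sqrt\xi$ when $\xi\le1$, and this bound is trivial otherwise. Theorem~\ref{thm-pos} gives the first claim.

For the split budget, $\mu=\tanh(\eps/2d)$ lies between $\eps/4d$ and $\eps/2d$. So $\sigma\le2d/\eps$, $D=2d$ and $s^c\le(4\sigma+4)^{\log_2s}$. Hence $\Gamma\le(2d/\eps)^{O(1+\ln s)}$, which gives the stated number of reports.

For the converse let $k=\lfloor\log_2s\rfloor$. Consider the uniform laws on the even and on the odd strings of the first $k$ bits, the other bits being $0$. They have at most $s$ rows each and are at $\ell^1$ distance $2$. The corresponding laws of a report have densities $1\pm\mu^k\chi$ with respect to their average, where $\chi$ is the $\pm1$ parity of the first $k$ reported bits. Their Hellinger affinity is $(1-\mu^{2k})^{1/2}$. So the two laws of $N$ reports are at total variation distance at most $(1-(1-\mu^{2k})^N)^{1/2}\le\sqrt N\mu^k$. The estimator tells them apart with probability at least $2/3$, which forces $\sqrt N\mu^k\ge1/3$.
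\end{proof}

\begin{proof}[Proof of proposition~\ref{prop-inv}]
Let $\chi$ be the $\pm1$ parity of all $d$ bits. Then $\sum_x\chi(x)\inv(x)=\mu^{-d}\avg\chi(\y_n)$ is an unbiased estimate of $\sum_x\chi(x)\pi(x)$, and its error is at most $\|\inv-\pi\|_1$. Each $\chi(\y_n)$ has variance at least $1-\mu^{2d}$. This proves the first claim.

For the second, note that $\|\inv-\pi\|_1\ge\|\raw-P_\pi\|_1$. Since $V=1$, under $P_x$ the quantity $-\ln P_x(y)/d$ tends to $\lambda_1$ in probability, uniformly in $x$. So for small fixed $\gamma>0$, every set of at most $N$ outputs has $P_\pi$-probability at most $Ne^{-(\lambda_1-\gamma)d}+o(1)=o(1)$. The law $\raw$ is supported on such a set.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.} 40, 2011.
\bibitem{Fanti} G.~Fanti, V.~Pihur and \'U.~Erlingsson. Building a RAPPOR with the unknown: privacy-preserving learning of associations and data dictionaries. \emph{PoPETs}, 2016.
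\bibitem{Ren} X.~Ren et al. LoPub: high-dimensional crowdsourced data publication with local differential privacy. \emph{IEEE Trans. Inf. Forensics Secur.} 13, 2018.
\bibitem{Carette} T.~Carette. A normal approximation for joint frequency estimatation under Local Differential Privacy. arXiv:2205.11121, 2022.
\bibitem{Wang} T.~Wang, J.~Blocki, N.~Li and S.~Jha. Locally differentially private protocols for frequency estimation. \emph{USENIX Security}, 2017.
\bibitem{Warner} S.~L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.} 60, 1965.
\bibitem{PML} S.~Saeidian, G.~Cervia, T.~J. Oechtering and M.~Skoglund. Pointwise maximal leakage. \emph{IEEE Trans. Inf. Theory} 69, 2023.
\bibitem{AA} D.~Agrawal and C.~C. Aggarwal. On the design and quantification of privacy preserving data mining algorithms. \emph{PODS}, 2001.
\bibitem{EP} E.~ElSalamouny and C.~Palamidessi. Generalized iterative Bayesian update and applications to mechanisms for privacy protection. \emph{IEEE EuroS\&P}, 2020.
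\bibitem{Pinzon} C.~A. Pinz\'on, E.~ElSalamouny, L.~Massot, A.~Miller, H.~H. Arcolezi and C.~Palamidessi. Estimating the true distribution of data collected with randomized response. arXiv:2601.08603, 2026.
\bibitem{vdG} S.~van de Geer. Rates of convergence for the maximum likelihood estimator in mixture models. \emph{J. Nonparametr. Stat.} 6, 1996.
\bibitem{RPM} A.~Rakhlin, D.~Panchenko and S.~Mukherjee. Risk bounds for mixture density estimation. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{SG} S.~Saha and A.~Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48, 2020.
\bibitem{Lindsay} B.~G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 1983.
\bibitem{CT} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics \& Decisions}, Supplement 1, 1984.
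\bibitem{DT} D.~L. Donoho and J.~Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. \emph{PNAS} 102, 2005.
\bibitem{SH} M.~Slawski and M.~Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. \emph{Electron. J. Stat.} 7, 2013.
\bibitem{Kahle} T.~Kahle. Neighborliness of marginal polytopes. \emph{Beitr\"age Algebra Geom.} 51, 2010.
\bibitem{WY} A.~Wigderson and A.~Yehudayoff. Population recovery and partial identification. \emph{FOCS}, 2012.
\bibitem{LZ} S.~Lovett and J.~Zhang. Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. \emph{STOC}, 2015.
\bibitem{DST} A.~De, M.~Saks and S.~Tang. Noisy population recovery in polynomial time. \emph{FOCS}, 2016. arXiv:1602.07616.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
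\end{thebibliography}

\end{document}
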